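# The Limits of One-Point Residual Feedback in Nonsmooth Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual feedback estimates the gradient of a time-varying objective from one function value per round. For Lipschitz nonconvex objectives, Zhang, Zhou, Ji and Zavlanos bounded its regret by $O(\sqrt T)$, assuming a budget on the signed expected change of the objective. We determine how far this bound can be improved. A sharper analysis of the same algorithm lowers the dimension factor from $d^{3/2}$ to $d$, and to $\sqrt d$ for slowly varying objectives. We then prove a lower bound for all algorithms. It matches up to a universal constant when the allowed variation per round is above the smoothing scale. In dimension at least logarithmic in $T$, it matches up to a logarithmic factor even when the squared variation summed over all rounds is small, and even against two exact queries per round. The hard objectives drift like a martingale and are hidden by a random polynomial that smoothing erases. The martingale drift is essential: for predictable objectives of bounded total variation, the optimal dependence on the horizon is $T^{1/3}$, up to logarithms.

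## 1 Introduction

Zeroth-order optimization (ZO) minimizes a function using only its values. In online problems the objective $f_t:\mathbb R^d\to\mathbb R$ changes after every query, so a finite difference of a single function is unavailable. Zhang et al. (2020b) take the difference across rounds instead:

$$\text{(Residual feedback):}\quad x_{t+1}=x_t-\frac{\eta}{\delta}\big(f_t(x_t+\delta u_t)-f_{t-1}(x_{t-1}+\delta u_{t-1})\big)u_t. \tag{1}$$

Here the $u_t$ are independent standard Gaussian vectors. For $L_0$-Lipschitz nonconvex objectives, they measure regret by $\sum_{t<T}\mathbb E\|\nabla f_{\delta,t}(x_t)\|^2$, where $f_{\delta,t}(x)=\mathbb E_u f_t(x+\delta u)$. The radius $\delta=\epsilon_f/(L_0\sqrt d)$ keeps the smoothing error below $\epsilon_f$. Their Theorem 4.2 gives a bound with leading term

$$L_0^2\,d^{3/2}\epsilon_f^{-3/2}(W+V^2)\sqrt T. \tag{2}$$

Here $W$ bounds the initial gap plus the accumulated expected increase of the smoothed objective, and $V^2$ bounds the average squared change of the objective per round.

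The budget $W$ has an unusual feature. The objectives are random, and their increments are averaged with their signs, so a change with mean zero is not charged as variation. We show that this feature determines the optimal rate.

**Contributions:** Suppose that $W\ge\epsilon_f$ and $T\ge4d$. We show that (1), suitably tuned, has regret at most a constant times

$$L_0^2\min\Big\{T,\ \big(d^{1/2}\epsilon_f^{-1/2}+dV\epsilon_f^{-3/2}\big)\sqrt{WT}\Big\}. \tag{3}$$

Our main result is that no algorithm does better. If $V\ge\epsilon_f/\sqrt d$, then (3) is optimal up to a universal constant in every dimension. Thus the exponents of $T$ and $\epsilon_f$ in (2) are sharp, while the exponent of $d$ is not.

For smaller $V$ and $d\gtrsim\log T$, the rate (3) is optimal up to a factor $\Lambda=\sqrt{\log T\log\log T}$, provided $TV^2\ge\Lambda^2W\epsilon_f/d$. This is the harder case, because the environment cannot afford enough additive noise to hide its movement. Finally, we separate the drift into its predictable and martingale parts, and show that they cost $T^{1/3}$ and $T^{1/2}$, respectively.

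**Related work:** Residual feedback was introduced for static problems by Zhang et al. (2020a). Ye and Chang (2025) improved its dimension dependence in that setting. Our second-moment estimate is an online version of theirs and uses concentration as in Shamir (2017). Hua et al. (2024) extend the method to networks. Roy et al. (2019) and Robert and Bianchin (2026) give stationarity guarantees for smooth time-varying objectives. Dividing time into blocks to prove lower bounds under a variation budget follows Besbes et al. (2015). The square-root cost of tracking a random walk in additive noise is classical (Benveniste et al., 1990).

For static nonsmooth stochastic problems, Kornowski and Shamir (2024) find Goldstein stationary points with linear dependence on $d$. Zhang et al. (2026) and Xia and Yuan (2026) prove corresponding lower bounds, the latter using Gaussian feature fields to prevent noise cancellation. Those results concern a fixed objective and a different stationarity criterion. We know of no earlier lower bound for the regret studied here.

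## 2 Preliminaries and Variation Budgets

Replacing $f_t$ by $f_t(\delta\,\cdot)/(L_0\delta)$, we assume $L_0=\delta=1$. This divides the regret by $L_0^2$ and turns the budgets into

$$w=W/(L_0\delta),\qquad v=V/(L_0\delta).$$

Put $S=\sqrt{1+v^2}$. Throughout, $w\ge\sqrt d$ and $T\ge4d$, and $c,C$ denote positive universal constants. Write $\bar f(x)=\mathbb E_uf(x+u)$ and $F_t=\bar f_t$.

An environment is a random sequence of 1-Lipschitz functions $f_0,\dots,f_T$ with square-integrable values. It is adapted to a filtration $(\mathcal F_t)$ that is independent of the learner's randomness. In round $t$, the learner chooses a decision $x_t$ and a query $y_t$ anywhere in $\mathbb R^d$, and then observes $f_t(y_t)$ exactly. It starts at $x_0=0$, and its regret is

$$R_T=\sum_{t=0}^{T-1}\mathbb E\|\nabla F_t(x_t)\|^2\le T.$$

The first assumption is Assumption 4.1 of Zhang et al. (2020b), with the expected initial gap included in $w$.

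**Assumption 2.1 (Variation along the trajectory).**

$$\mathbb E[F_0(0)-\inf F_T]+\sum_{t=1}^T\mathbb E[F_t(x_t)-F_{t-1}(x_t)]\le w,\qquad \sum_{t=1}^T\mathbb E\big(f_t(y_{t-1})-f_{t-1}(y_{t-1})\big)^2\le Tv^2 .$$

A minimax statement needs a class that does not depend on the learner. Define the predictable drift and the gradient innovation by

$$a_t(x)=\mathbb E[F_t(x)-F_{t-1}(x)\mid\mathcal F_{t-1}],\qquad \omega_t=\nabla(F_t-F_{t-1}-a_t).$$

**Assumption 2.2 (Uniform variation).**

1. $\mathbb E[F_0(0)-\inf F_T]\le w/2$ and $\sum_t\mathbb E\|a_t\|_\infty\le w/2$.
2. Almost surely, $\mathbb E[(f_t(y)-f_{t-1}(y))^2\mid\mathcal F_{t-1}]\le v^2$ for all $t$ and $y$.
3. $\sum_t\mathbb E\sup_x\mathbb E[\|\omega_t(x)\|^2\mid\mathcal F_{t-1}]\le q$.

Let $R_T^*(w,v,q)$ be the minimax regret over these environments. By conditioning on $\mathcal F_{t-1}$, parts 1 and 2 imply Assumption 2.1 for every learner. Lower bounds on $R_T^*$ therefore limit every guarantee under Assumption 2.1.

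Bessel's inequality gives $\|\nabla\bar f(x)\|^2\le\mathbb E f(x+u)^2$, so part 2 implies part 3 with $q=Tv^2$. We therefore take $q\le Tv^2$. Deterministic sequences have $q=0$.

The following standard facts come from Gaussian integration by parts and Gaussian concentration.

**Lemma 2.3.** *If $f$ is 1-Lipschitz, then*

$$\nabla\bar f(x)=\mathbb E[f(x+u)u],\qquad\nabla^2\bar f(x)=\mathbb E[f(x+u)(uu^\top-I)]=\mathbb E[\nabla f(x+u)u^\top].$$

*For unit $e$ and $k\ge0$, we have $\|\partial_e^k\nabla\bar f\|\le\sqrt{k!}$. The variable $f(x+u)-\bar f(x)$ has variance at most 1 and $L^6$ norm at most $C$.*

## 3 ZO with Residual Feedback for Lipschitz Objectives

The usual descent inequality charges a Gaussian step for curvature of order one in all $d$ directions. The relevant quantity is the trace of the Hessian, as in Yue et al. (2023). For a smoothed Lipschitz function, this trace is at most $\sqrt d$. The next lemma extends the saving to finite steps whose length depends on their direction.

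**Lemma 3.1 (Curvature along a Gaussian direction).** *Let $f$ be 1-Lipschitz, let $u\sim\mathcal N(0,I)$, and let $h=h(u)$ be a scalar. Then, for every $x$,*

$$\mathbb E\big|\bar f(x+hu)-\bar f(x)-h\langle\nabla\bar f(x),u\rangle\big|\le C\sqrt d\,\|h\|_{L^6}^2 .$$

Appendix A contains the proof. Define

$$\mathsf A=d^{1/4}S\sqrt{wT}.$$

**Theorem 3.2 (Regret of residual feedback).** *Run (1) from $x_1=x_0=0$ with $\eta=c\sqrt{w/(\sqrt dS^2T)}$, for a sufficiently small constant $c$. Under Assumption 2.1,*

$$R_T\le C\min\{T,\mathsf A\}.$$

The proof is in Appendix B. In the original units this is (3).

## 4 Lower Bounds for Randomly Drifting Objectives

Set $\Lambda=1$ if $v\ge1$, and $\Lambda=\sqrt{\log T\log\log T}$ otherwise.

**Theorem 4.1 (Lower bound).** *There is a universal constant $C_0$ with the following property. Suppose that $v\ge1$ or $d\ge C_0\log T$. Let*

$$Q=\min\{w/\sqrt d,\ q,\ Tv^2/\Lambda^2\},$$

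*and suppose that $Q\ge\min\{1,dS^2/T\}$. Then*

$$R_T^*(w,v,q)\ge\frac c\Lambda\min\{T,\ S\sqrt{dQT}\}.$$

*If $v<1$, the bound also holds for learners that make two queries per round.*

The proof is in Appendix D. To compare it with Theorem 3.2, take $q=Tv^2$. If $v\ge1$, then $Q\ge\min\{w/\sqrt d,T\}$. If $v<1$ and $Tv^2\ge\Lambda^2w/\sqrt d$, then $Q=w/\sqrt d$. This gives the following.

**Corollary 4.2 (Optimality of residual feedback).** *Suppose either that $v\ge1$, or that $d\ge C_0\log T$ and $Tv^2\ge\Lambda^2w/\sqrt d$. Then*

$$\frac c\Lambda\min\{T,\mathsf A\}\le R^*_T(w,v,Tv^2)\le C\min\{T,\mathsf A\}.$$

For $v<1$ in this range, even the best two-point method improves on the guarantee of (1) by at most a factor $C\Lambda$.

The hard objective is a convex bowl with a randomly drifting tilt. When $v\ge1$, a random additive offset hides the tilt. When $v$ is small, we hide it behind a slowly changing Gaussian polynomial of degree $O(\log T)$ on the sphere. The learner may try to cancel this polynomial by combining exact values at carefully chosen points. The next lemma limits every such attempt, with no separation condition on the points.

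**Lemma 4.3 (Interpolation by high-degree forms).** *Let $p$ be odd and let $\sigma_1,\dots,\sigma_n\in\mathbb R^d$ be unit vectors. There are tensors $B_1,\dots,B_d\in(\mathbb R^d)^{\otimes p}$ such that*

$$\langle B_j,\sigma_i^{\otimes p}\rangle=\langle e_j,\sigma_i\rangle\quad\text{for all }i,j,\qquad\sum_{j=1}^d\|B_j\|^2\le n.$$

The bound is independent of both $d$ and $p$. Its proof, in Appendix C, is a vector-valued version of Khare's (2021) projection proof of the Schur product inequality of Vybíral (2020).

## 5 ZO with Gradient Tracking for Predictable Objectives

A different algorithm improves on $\mathsf A$ when the martingale part of the drift is small. Define

$$\mathsf B=(dS^2w)^{2/3}T^{1/3}+S\sqrt{dqT}.$$

**Theorem 5.1 (Regret of gradient tracking).** *There is a one-point algorithm with $R_T\le C\,\mathsf B\log^2T$ under Assumption 2.2.*

The algorithm and proof are in Appendix E. It moves old gradient estimates to the current point using Hessian estimates, as in Arjevani et al. (2020) and Tran and Cutkosky (2022). It selects the averaging window by fixed share (Herbster and Warmuth, 1998). Aggregating running averages to adapt to total variation follows Baby et al. (2021).

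**Theorem 5.2 (Minimax regret for every $q$).** *If $v\ge1$, then*

$$c\min\{T,\mathsf A,\mathsf B\}\le R^*_T(w,v,q)\le C\min\{T,\mathsf A,\mathsf B\log^2T\}.$$

The proof is in Appendix F. For fixed $d$, $w$ and $v\ge1$, the optimal exponent of $T$ is thus $1/3$ when $q=0$, and $1/2$ for every fixed $q>0$.

Theorem 5.1 also shows that the threshold $Tv^2\approx w/\sqrt d$ in Corollary 4.2 is sharp up to logarithms whenever the first term of $\mathsf B$ is of lower order. Indeed, $q\le Tv^2$, so the second term of $\mathsf B$ is at most $\mathsf A\,(Tv^2\sqrt d/w)^{1/2}$.

## 6 Conclusion

Under the variation assumption of Zhang et al. (2020b), the optimal regret for Lipschitz objectives is (3) throughout the range of Corollary 4.2, and residual feedback attains it. For $v<1$, our lower bound loses the factor $\Lambda$, requires $d\ge C_0\log T$, and does not reach the static case $v=0$. Both algorithms use the budgets for tuning. We have not addressed the convex or smooth theorems of that paper.

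## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
- D. Baby, X. Zhao, Y.-X. Wang. An optimal reduction of TV-denoising to adaptive online learning. AISTATS, 2021.
- A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- Y. Hua, S. Liu, Y. Hong, K. H. Johansson, G. Wang. Distributed online bandit nonconvex optimization with one-point residual feedback via dynamic regret. arXiv:2409.15680, 2024.
- A. Khare. Sharp nonzero lower bounds for the Schur product theorem. arXiv:1910.03537, version of 2021.
- G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.
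- G. Robert, G. Bianchin. A one-point direct-search method for online nonconvex optimization with zeroth-order feedback. arXiv:2612.32196, 2026.
- A. Roy, K. Balasubramanian, S. Ghadimi, P. Mohapatra. Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv:1907.13616, 2019.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- H. Tran, A. Cutkosky. Better SGD using second-order momentum. NeurIPS, 2022.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 2020.
- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- H. Ye, X. Chang. Can a one-point feedback zeroth-order algorithm achieve linear dimension dependent sample complexity? arXiv:2508.12228, 2025.
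- P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
- Y. Zhang, Y. Zhou, K. Ji, M. M. Zavlanos. A new one-point residual-feedback oracle for black-box learning and control. arXiv:2006.10820, 2020a.
- Y. Zhang, Y. Zhou, K. Ji, M. M. Zavlanos. Boosting one-point derivative-free online optimization via residual feedback. arXiv:2010.07378, 2020b.

# Appendix

## A Proof of Lemma 3.1

Let $\psi(\lambda)=\langle\nabla\bar f(x+\lambda u)-\nabla\bar f(x),u\rangle$. We claim that

$$\|\psi(\lambda)\|_{L^2}\le C\sqrt d\,|\lambda|\qquad\text{for all }\lambda\in\mathbb R. \tag{4}$$

Let $u'$ be an independent copy of $u$. Put $y=\lambda u+u'$ and $Z_\lambda=\langle\nabla f(x+y),u\rangle$. Given $y$, the vector $u$ is Gaussian with mean $\lambda y/(1+\lambda^2)$ and covariance $I/(1+\lambda^2)$. Hence $\|Z_\lambda\|_{L^4}\le C(1+|\lambda|\sqrt d)$. Since $\psi(\lambda)=\mathbb E[Z_\lambda-Z_0\mid u]$, this proves (4) for $|\lambda|\ge d^{-1/2}$.

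For smaller $|\lambda|$, Lemma 2.3 gives $\psi'(\lambda)=\mathbb E[Z_\lambda\langle u',u\rangle\mid u]$. Therefore

$$\|\psi'(\lambda)\|_{L^2}\le\|Z_\lambda\|_{L^4}\|\langle u',u\rangle\|_{L^4}\le C\sqrt d,$$

and integrating from 0 proves (4).

The remainder in the lemma equals $\int_0^h\psi$. By the Cauchy–Schwarz and Markov inequalities, its expected absolute value is at most

$$\int_{\mathbb R}\|\psi(\lambda)\|_{L^2}\,\mathbb P(|h|\ge|\lambda|)^{1/2}d\lambda\le C\sqrt d\int_0^\infty\lambda\min\{1,\|h\|_{L^6}^3\lambda^{-3}\}\,d\lambda\le C\sqrt d\,\|h\|_{L^6}^2.\qquad\blacksquare$$

## B Proof of Theorem 3.2

We may assume $\mathsf A\le T$, which implies $\eta\le c/\sqrt d$. For $t\ge1$, put

$$D_t=f_t(y_t)-f_{t-1}(y_{t-1}),\qquad \mu_t=F_t(x_t)-f_{t-1}(y_{t-1}),$$

where $y_t=x_t+u_t$. Given the environment and $u_0,\dots,u_{t-1}$, Lemma 2.3 gives $\|D_t\|_{L^6}^2\le C(1+\mu_t^2)$. By Hölder's inequality,

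$$\mathbb E\|x_{t+1}-x_t\|^2\le C\eta^2d\,\mathbb E(1+\mu_t^2).$$

Now write

$$\mu_t=[F_t(x_t)-F_t(x_{t-1})]+[F_t(x_{t-1})-f_t(y_{t-1})]+[f_t(y_{t-1})-f_{t-1}(y_{t-1})].$$

The middle bracket has second moment at most 1, because $u_{t-1}$ is independent of $(f_t,x_{t-1})$. Hence $\Sigma=\sum_{t=1}^{T-1}\mathbb E(1+\mu_t^2)$ is finite and satisfies $\Sigma\le C\eta^2d\,\Sigma+4T+3Tv^2$. For small $c$, this gives $\Sigma\le8S^2T$.

We have $\mathbb E_{u_t}[D_tu_t]=\nabla F_t(x_t)$. Apply Lemma 3.1 conditionally with $h=-\eta D_t$, and use $x_1=x_0$:

$$\eta\sum_{t=1}^{T-1}\mathbb E\|\nabla F_t(x_t)\|^2\le\sum_{t=0}^{T-1}\mathbb E[F_t(x_t)-F_t(x_{t+1})]+C\eta^2\sqrt d\,\Sigma .$$

The sum on the right equals $\mathbb E[F_0(0)-F_T(x_T)]+\sum_{t=1}^T\mathbb E[F_t(x_t)-F_{t-1}(x_t)]$, which is at most $w$. Thus

$$R_T\le1+w/\eta+C\eta\sqrt dS^2T\le C\mathsf A.\qquad\blacksquare$$

## C Proof of Lemma 4.3 and Auxiliary Lemmas

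*Proof of Lemma 4.3.* Write $p=2\ell+1$. Let $P$ be the orthogonal projection onto the span of the tensors $\sigma_i^{\otimes(\ell+1)}$. Let $K_j:(\mathbb R^d)^{\otimes(\ell+1)}\to(\mathbb R^d)^{\otimes\ell}$ contract the first factor with $e_j$, so that $\sum_jK_j^\top K_j=I$. Regard the matrix $B_j=K_jP$ as a tensor of order $p$. Then

$$\langle B_j,\sigma_i^{\otimes p}\rangle=\langle\sigma_i^{\otimes\ell},K_jP\sigma_i^{\otimes(\ell+1)}\rangle=\langle e_j,\sigma_i\rangle,\qquad\sum_j\|B_j\|^2=\operatorname{tr}P\le n.\qquad\blacksquare$$

The next lemma turns interpolation into a lower bound for estimation.

**Lemma C.1 (Adaptive linear measurements).** *Let $(g,\Xi)$ be standard Gaussian in $\mathbb R^d\times\mathbb R^N$. A learner makes a bounded number of adaptive measurements $\langle\alpha_i,g\rangle+\langle\beta_i,\Xi\rangle$. Suppose that every possible sequence of measurements admits vectors $B_j\in\mathbb R^N$ with*

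$$\langle B_j,\beta_i\rangle=\langle e_j,\alpha_i\rangle\quad\text{for all }i,j,\qquad\sum_j\|B_j\|^2\le d/2.$$

*Then every estimate $\hat g$ satisfies $\mathbb P(\|g-\hat g\|^2\ge d/4)\ge1/12$.*

*Proof.* Condition on the learner's randomness. By induction on the measurements, the posterior of $(g,\Xi)$ is Gaussian with covariance $I-P$, where $P$ projects onto the span of the realized vectors $(\alpha_i,\beta_i)$. The vector $(e_j,-B_j)$ is orthogonal to this span, so $\|P(e_j,0)\|=\|P(0,B_j)\|\le\|B_j\|$. The posterior covariance of $g$ therefore has trace at least $d/2$.

Under the posterior, $X=\|g-\hat g\|^2$ has $\mathbb EX\ge d/2$. As the squared norm of a Gaussian vector, it also has $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality finishes the proof. ∎

Both lower bounds use a convex bowl $b$ and a cutoff $\varphi$ of the identity map. They are defined by $b(0)=0$ and

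$$\nabla b(y)=\frac{y}{2\max\{\|y\|,4\sqrt d\}},\qquad\varphi(y)=y\,\min\Big\{1,\Big(2-\frac{\|y\|}{4\sqrt d}\Big)_+\Big\}.$$

The function $b$ is $\frac12$-Lipschitz. The map $\varphi$ satisfies $\|\varphi\|\le4\sqrt d$ and vanishes for $\|y\|\ge8\sqrt d$. Its Jacobian is symmetric with eigenvalues in $[-2,1]$. Put $J(x)=\mathbb E\,D\varphi(x+u)$.

**Lemma C.2 (Geometry).** *If $\|x\|\le\sqrt d$, then $\mathbb P(\|x+u\|>4\sqrt d)\le1/27$ and $J(x)\succeq I/2$. The function $\bar b$ is minimized at 0, and for every $x$,*

$$\|\nabla\bar b(x)\|\ge\tfrac1{10}\min\{1,\|x\|/\sqrt d\}.$$

*Proof.* The probability is at most $\mathbb E\|u\|^4/(81d^2)\le1/27$. On the ball of radius $4\sqrt d$, we have $D\varphi=I$ and $\nabla^2b=I/(8\sqrt d)$. So for $\|x\|\le\sqrt d$ we get $J(x)\succeq(1-3/27)I$ and $\nabla^2\bar b(x)\succeq I/(10\sqrt d)$. Since $\bar b$ is even and convex, integration along rays gives the remaining claims. ∎

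Let $\Xi$ be a tensor of order $p$ with independent standard Gaussian entries. Define the mask $M$ by $M(0)=0$ and

$$H(\sigma)=\langle\Xi,\sigma^{\otimes p}\rangle,\qquad M(y)=\frac{\|\varphi(y)\|}{\sqrt d}\,H\Big(\frac y{\|y\|}\Big).$$

**Lemma C.3 (Smoothing erases the mask).** *Let $C_0\log T\le d\le T/4$, with $C_0$ sufficiently large, and let $\Lambda=\sqrt{\log T\log\log T}$. There is an odd $p\le C\log T$ such that, with probability at least $0.99$,*

$$\operatorname{Lip}(M)\le C\Lambda,\qquad\|M\|_\infty\le C\Lambda\sqrt d,\qquad\|\bar M\|_\infty\le T^{-3},\qquad\|\nabla\bar M\|_\infty\le T^{-3}. \tag{5}$$

*Proof.* Take $p=2\lceil C_1\log T\rceil+1$ for a large constant $C_1$. Taking $C_0$ large forces $T$ to exceed any given constant.

*Lipschitz bound.* By Bernstein's inequality on great circles, a polynomial of degree at most $p+1$ is bounded on the unit sphere by twice its maximum modulus on a fixed net of size $(Cp)^d$. Apply this to $H$ and to

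$$\sigma\mapsto\langle\nabla H(\sigma),e-\langle e,\sigma\rangle\sigma\rangle,$$

with $e$ ranging over a $\frac12$-net of the sphere. At each point these are centered Gaussian variables with variance at most $p$. By a union bound, with probability at least $0.995$, both $H$ and its tangential gradient are bounded by $C\sqrt{pd\log p}$ on the sphere. The function $\|\varphi(y)\|$ is 2-Lipschitz and at most $\min\{\|y\|,4\sqrt d\}$. The first two bounds in (5) follow.

*Variance after smoothing.* For independent $y,y'\sim\mathcal N(x,I)$,

$$\operatorname{Var}\bar M(x)=\tfrac1d\,\mathbb E\big[\|\varphi(y)\|\|\varphi(y')\|\cos^p\angle(y,y')\big].$$

Given $y$, the distance $D$ from $y'$ to the line $\mathbb Ry$ is the norm of a shifted standard Gaussian in dimension $d-1$. Hence $\mathbb Ee^{-D^2}\le3^{-(d-1)/2}$, and $\mathbb P(D^2\le d/4)\le2e^{-d/4}$. If $D^2>d/4$ and $\varphi(y')\ne0$, then $\sin^2\angle(y,y')\ge1/256$. Consequently,

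$$\operatorname{Var}\bar M(x)\le16\big(e^{-p/512}+2e^{-d/4}\big)\le T^{-20}.$$

*Uniform bound.* Take a $T^{-10}$-net of the ball of radius $T^{10}$. With probability at least $0.995$, we have $|\bar M|\le C\sqrt{d\log T}\,T^{-10}$ on this net. The Lipschitz bound then gives $|\bar M|\le T^{-8}$ on the ball. Outside it,

$$|\bar M|\le C\Lambda\sqrt d\;\mathbb P(\|u\|\ge T^{10}/2)\le T^{-8}.$$

Finally, $\|\nabla^2\bar M\|\le C\Lambda$ by Lemma 2.3. Landau's inequality $\|\phi'\|_\infty^2\le4\|\phi\|_\infty\|\phi''\|_\infty$, applied on lines, gives the last bound in (5). ∎

## D Proof of Theorem 4.1

Replacing $Q$ by $\min\{Q,T/d\}$ does not change the claimed bound. We may thus assume $d/T\le Q\le T/d$. Put $s=v$ if $v\ge1$, and $s=1/\Lambda$ otherwise. Define

$$\rho=\frac Q{4T}\le\frac1{4d},\qquad m=\Big\lceil\min\Big\{\frac T4,\ \frac1{4\rho},\ \frac s{16}\sqrt{\frac d\rho}\Big\}\Big\rceil,\qquad\epsilon^2=m\rho .$$

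Then $m\le T/2$ and $m\rho\le1/2$. Since $m(m-1)\le2(m-1)^2$ for every integer $m\ge1$,

$$(m-1)\epsilon^2\le ds^2/128. \tag{6}$$

If $v<1$, the third entry attains the minimum in the definition of $m$, so $\sqrt d/m\le16\Lambda\sqrt\rho\le8v$.

For $0\le j\le m$, let

$$\tau_j=\frac1m\sum_{i=0}^{j-1}(1-\rho)^i\in\Big[\frac j{2m},\frac jm\Big],\qquad\lambda_j=\frac{\tau_j}{\tau_m}.$$

**The environment.** Let $z_0=0$ and $z_t=(1-\rho)z_{t-1}+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,\rho I/d)$. Then $\mathbb E\|z_t\|^2\le1$.

Fix a smooth function $\chi$ that equals 1 on $[0,50]$ and 0 on $[100,\infty)$, and put $\Psi(z)=\chi(\|z\|)z$. The map $\Psi$ and the operator norms of its first two derivatives are bounded by universal constants. For a small universal $\kappa>0$, set

$$f_t(y)=b(y)+\kappa\big[\langle\Psi(z_t),\varphi(y)\rangle+n_t(y)\big].$$

The term $n_t$ is chosen as follows.

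- If $v\ge1$, let $n_t=s(\gamma_1+\dots+\gamma_t)$, with independent standard Gaussian scalars $\gamma_i$.
- If $v<1$, draw independent masks $M_0,M_1,\dots$ and replace by zero each one that violates (5). With $M_{-1}=0$, let $n_{km+j}=s[(1-\lambda_j)M_{k-1}+\lambda_jM_k]$ for $0\le j\le m$.

The $\sigma$-field $\mathcal F_t$ is generated by all the masks and by the $\zeta_i,\gamma_i$ with $i\le t$.

**The budgets.** The function $f_t-b$ is $C\kappa$-Lipschitz, and we require $C\kappa\le1/20$. Because $\Psi$ has bounded support, $\|\Psi((1-\rho)z)-\Psi(z)\|\le C\rho$ for all $z$. Taylor's formula gives

$$\Delta_t:=\Psi(z_t)-\Psi(z_{t-1})=D\Psi((1-\rho)z_{t-1})\zeta_t+r_t,\qquad\|r_t\|\le C(\rho+\|\zeta_t\|^2).$$

Conditionally on $\mathcal F_{t-1}$, it follows that

$$\|\mathbb E\Delta_t\|\le C\rho,\qquad\mathbb E\|\Delta_t\|^2\le C\rho,\qquad\mathbb E\langle\Delta_t,\varphi(y)\rangle^2\le C(\rho+d\rho^2)\le C\rho .$$

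We check the three parts of Assumption 2.2.

1. We have $f_0=b$, and the offsets are martingales. So the expected gap is at most $C\kappa\sqrt d\le C\kappa w$. By (5), $\sum_t\|a_t\|_\infty\le C\kappa(T\rho\sqrt d+1)\le C\kappa w$.
2. An offset increment has variance $v^2$. A mask increment is bounded by $C\sqrt d/m\le Cv$. Since $\rho\le v^2$, the conditional second moment is at most $C\kappa^2v^2$.
3. The masks are predictable and the offsets have no gradient, so $\omega_t(x)=\kappa J(x)(\Delta_t-\mathbb E[\Delta_t\mid\mathcal F_{t-1}])$. The sum in part 3 is at most $C\kappa^2T\rho\le C\kappa^2q$.

All three conditions hold for small $\kappa$.

**Information in one block.** Fix a block of rounds $km+1,\dots,km+m\le T-1$. Write $\sum_{j=1}^m\zeta_{km+j}=\epsilon g/\sqrt d$, so that $g$ is standard Gaussian. Let $\mathcal G$ be generated by the learner's randomness, the environment variables of earlier blocks, and the centered increments $\zeta_{km+j}-\epsilon g/(m\sqrt d)$. Then $g$ is independent of $\mathcal G$, and

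$$z_{km+j}=z_j^\circ+\tau_j\epsilon g/\sqrt d,\qquad z_j^\circ\text{ is }\mathcal G\text{-measurable}.$$

Consider an auxiliary run of the learner with the same random variables. Within this block only, replace $\Psi$ by the identity and do not truncate $M_k$. Let $E$ be the event that $\max_j\|z_{km+j}\|\le50$ and, if $v<1$, that the untruncated $M_k$ satisfies (5). On $E$ the two runs agree throughout the block. We have

$$\max_j\|z_{km+j}\|\le\|z_{km}\|+\max_j\Big\|\sum_{i=1}^j(1-\rho)^{-i}\zeta_{km+i}\Big\|.$$

By Doob's inequality, the second moment of this maximum is at most $2+32m\rho\le18$. Hence $\mathbb P(E)\ge0.98$.

We apply Lemma C.1 to the auxiliary run, conditionally on $\mathcal G$. Each decision in the block uses observations from at most $m-1$ of its rounds.

If $v\ge1$, subtract the known terms and take successive differences. The observations are equivalent to

$$\frac\epsilon{\sqrt d}\big\langle g,\ \tau_j\varphi(y_{km+j})-\tau_{j-1}\varphi(y_{km+j-1})\big\rangle+s\gamma_{km+j}.$$

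Here $\|\alpha_j\|\le8\epsilon$ and $\beta_j=se_j$. The required vectors exist, with total squared norm at most $64(m-1)\epsilon^2/s^2$. This is at most $d/2$ by (6).

If $v<1$, a query with $\varphi(y)=0$ reveals nothing. For any other query, put $\sigma=y/\|y\|$, subtract the known terms, and divide by $\kappa\tau_j\|\varphi(y)\|/\sqrt d$. The result is

$$\epsilon\langle g,\sigma\rangle+(s/\tau_m)\langle\Xi,\sigma^{\otimes p}\rangle,$$

where $\Xi$ is the tensor of $M_k$. With up to two queries per round, Lemma 4.3 supplies the required vectors, with total squared norm at most $2(m-1)\epsilon^2/s^2\le d/2$.

**From estimation to regret.** Fix $t=km+j$ with $m/2\le j\le m$. In the auxiliary run, if $\|x_t\|\le\sqrt d$, define $\hat g$ as the unique solution of

$$\nabla\bar b(x_t)+\kappa J(x_t)\big(z_j^\circ+\tau_j\epsilon\hat g/\sqrt d\big)=0.$$

Otherwise put $\hat g=0$. With probability at least $1/12-1/50>1/16$, both $E$ and $\|g-\hat g\|\ge\sqrt d/2$ hold. We work on this event.

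If $\|x_t\|>\sqrt d$, Lemma C.2 gives $\|\nabla F_t(x_t)\|\ge1/10-1/20$. Otherwise, since $\tau_j\ge1/4$ and $J(x_t)\succeq I/2$,

$$\|\nabla F_t(x_t)\|\ge\frac{\kappa\tau_j\epsilon}{\sqrt d}\|J(x_t)(g-\hat g)\|-\kappa\|\nabla\bar n_t\|_\infty\ge\frac{\kappa\epsilon}{16}-\kappa\|\nabla\bar n_t\|_\infty\ge\frac{\kappa\epsilon}{32}.$$

For the last step, $\nabla\bar n_t=0$ if $v\ge1$. If $v<1$, then $\|\nabla\bar n_t\|_\infty\le T^{-3}$, while $\epsilon\ge1/(2T)$ and $T$ is large.

Thus $\mathbb E\|\nabla F_t(x_t)\|^2\ge c\epsilon^2$ on at least $T/8$ rounds, and

$$R_T\ge cQm\ge c\min\{QT,\ T,\ s\sqrt{dQT}\}.$$

The hypothesis on $Q$ gives $QT\ge\min\{T,S\sqrt{dQT}\}$, and $s\ge S/(\sqrt2\Lambda)$. The theorem follows. ∎

## E Proof of Theorem 5.1

We may assume $\mathsf B\le T$. Set

$$N=\lfloor T/2\rfloor,\qquad\epsilon=(dS^2w/T)^{1/3}\le1,\qquad n=\lceil dS^2T/\mathsf B\rceil,\qquad\eta=\frac{c_1}{S\sqrt{dn}},\qquad\lambda=\frac{c_2}{S^2}.$$

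Here $c_2$ and then $c_1$ are chosen as small universal constants.

**The algorithm.** Stage $i=0,\dots,N-1$ consists of rounds $2i$ and $2i+1$. Both use the decision $X_i$, with $X_0=0$. Before the stage, the algorithm has a gradient prediction $\hat G_i$ in the unit ball. It draws independent standard Gaussian vectors $u_i,u_i'$ and computes

$$D_i=f_{2i}(X_i+u_i)-f_{2i+1}(X_i+u_i'),\qquad g_i=D_iu_i,$$

$$h_i=-\eta D_i(u_iu_i^\top-I)\hat G_i,\qquad X_{i+1}=X_i-\eta\hat G_i.$$

There is one expert for each starting stage $s\in\{0,\dots,N-1\}$. Its prediction $\hat G_i^s$ is zero for $i\le s$. For $i>s$, it is the projection onto the unit ball of

$$\frac1{i-s}\sum_{k=s}^{i-1}(g_k+h_k+h_{k+1}+\dots+h_{i-1}).$$

The algorithm uses $\hat G_i=\sum_s\pi_i^s\hat G_i^s$, with $\pi_0$ uniform. Put $r_i^s=\|\hat G_i-g_i\|^2-\|\hat G_i^s-g_i\|^2$, and let $\tilde r_i^s$ be $\lambda r_i^s$ clipped to $[-1,1]$. The weights are updated by

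$$Z_i=\sum_s\pi_i^se^{\tilde r_i^s},\qquad\pi_{i+1}^s=\Big(1-\frac1N\Big)\frac{\pi_i^se^{\tilde r_i^s}}{Z_i}+\frac1{N^2}.$$

**Drift of the gradient.** The restriction $\phi$ of $a_t$ to a line satisfies $\|\phi^{(k)}\|_\infty\le2k^{k/2}$ for $k\ge1$, by Lemma 2.3. The Landau–Kolmogorov inequality on $\mathbb R$ states that

$$\|\phi'\|_\infty\le\tfrac\pi2\|\phi\|_\infty^{1-1/k}\|\phi^{(k)}\|_\infty^{1/k}\qquad(k\ge2).$$

Taking $k=\lceil\log T\rceil$ gives $\|\nabla a_t\|_\infty\le C\sqrt{\log T}\,(\|a_t\|_\infty+1/T)$. Therefore

$$\sum_t\mathbb E\|\nabla a_t\|_\infty\le Cw\log T. \tag{7}$$

**Moments.** Let $\mathbb E_i$ condition on $\mathcal F_{2i}$ and the directions of earlier stages. Put $G_i=\nabla F_{2i}(X_i)$ and $\mathcal P=\sum_i\mathbb E\|\hat G_i\|^2$.

The variable $D_i$ is the sum of $f_{2i}(X_i+u_i)-F_{2i}(X_i)$ and a term that is conditionally independent of $u_i$, with conditional second moment at most $2S^2$. Lemma 2.3 gives

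$$\mathbb E_ig_i=G_i,\qquad\mathbb E_i\langle g_i,e\rangle^2\le CS^2\|e\|^2\quad\text{for all }e,$$

$$\mathbb E_ih_i=-\eta\nabla^2F_{2i}(X_i)\hat G_i,\qquad\mathbb E_i\|h_i\|^2\le CdS^2\eta^2\|\hat G_i\|^2 .$$

By Taylor's formula, $G_{i+1}=G_i+h_i+\alpha_i+\beta_i+\nu_i$, where

$$\alpha_i=\nabla(a_{2i+1}+a_{2i+2})(X_{i+1}),\qquad\|\beta_i\|\le C\eta^2\|\hat G_i\|^2,$$

$$\nu_i=\mathbb E_ih_i-h_i+(\omega_{2i+1}+\omega_{2i+2})(X_{i+1}).$$

The point $X_{i+1}$ is known before stage $i$. Hence $\mathbb E_i\nu_i=0$ and $\sum_i\mathbb E\|\nu_i\|^2\le C(q+dS^2\eta^2\mathcal P)$.

**A good sequence of experts.** For the analysis, divide the stages into segments. After a segment starts at $s$, the next starts at the first $i$ with $i-s=n$ or $\sum_{k=s}^{i-1}\|\alpha_k\|>\epsilon$. These are stopping times. Let $s(i)$ be the start of the segment containing $i$, and let $K$ be the number of segments. By (7),

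$$\mathbb EK\le T/n+C(w/\epsilon)\log T.$$

At $i=s$, the error of expert $s$ has norm at most 1. At a later stage $i=s+j$ of its segment, its error before projection is

$$\frac1j\sum_{k=s}^{i-1}(g_k-G_k)-\sum_{k=s}^{i-1}\frac{k-s+1}j(\alpha_k+\beta_k+\nu_k).$$

We bound the expected squared norm of each of the four parts, summed over all stages.

- Conditionally on the history at the start of the segment, the first average has second moment at most $CdS^2/j$. It contributes $CdS^2\log T\;\mathbb EK$.
- The $\alpha$-sum has norm at most $\epsilon$, and contributes $T\epsilon^2$.
- By Cauchy–Schwarz, the $\beta$-sum contributes at most $Cn^2\eta^4\mathcal P\le Cc_1^2\mathcal P$.
- For each $j<n$, stop the $\nu$-sum at the end of the segment. It is a martingale sum with coefficients at most 1, so its second moment is at most the expected sum of $\|\nu_k\|^2$ over the segment. The contribution is at most $n\sum_k\mathbb E\|\nu_k\|^2\le C(nq+c_1^2\mathcal P)$.

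Projection does not increase the error, so

$$\sum_i\mathbb E\|\hat G_i^{s(i)}-G_i\|^2\le C\big(dS^2\log T\;\mathbb EK+T\epsilon^2+nq+c_1^2\mathcal P\big). \tag{8}$$

**Aggregation.** We have

$$\mathbb E_ir_i^s=\|\hat G_i-G_i\|^2-\|\hat G_i^s-G_i\|^2,\qquad\mathbb E_i(r_i^s)^2\le CS^2\|\hat G_i-\hat G_i^s\|^2.$$

In particular, $\sum_s\pi_i^s\mathbb E_ir_i^s=-\sum_s\pi_i^s\|\hat G_i-\hat G_i^s\|^2$. Clipping satisfies $|\tilde r-\lambda r|\le\lambda^2r^2$ and $e^{\tilde r}\le1+\lambda r+2\lambda^2r^2$. For small $c_2$, it follows that

$$\mathbb E_iZ_i\le1,\qquad\mathbb E_i\tilde r_i^s\ge\frac\lambda2\big(\|\hat G_i-G_i\|^2-3\|\hat G_i^s-G_i\|^2\big).$$

All weights lie in $[N^{-2},1]$. Telescoping $\log\pi_i^s$ over the segment that starts at $s$ gives $\sum_i(\tilde r_i^s-\log Z_i)\le2\log N+2$. Now sum over segments and take expectations. Since $s(i)$ is fixed under $\mathbb E_i$ and $\mathbb E\log Z_i\le0$,

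$$\sum_i\mathbb E\|\hat G_i-G_i\|^2\le3\sum_i\mathbb E\|\hat G_i^{s(i)}-G_i\|^2+CS^2\log T\;\mathbb EK. \tag{9}$$

**Descent.** The function $F_{2i}$ is 1-smooth and $\eta\le1/2$, so

$$\|G_i\|^2+\tfrac12\|\hat G_i\|^2\le\frac2\eta\big(F_{2i}(X_i)-F_{2i}(X_{i+1})\big)+\|\hat G_i-G_i\|^2.$$

The expected function differences telescope as in Appendix B, and their sum is at most $w$ by Assumption 2.2. Insert (8) and (9), and choose $c_1$ small enough to absorb the term in $\mathcal P$. This gives

$$\sum_i\mathbb E\|G_i\|^2\le C\Big(wS\sqrt{dn}+dS^2\Big(\frac Tn+\frac w\epsilon\Big)\log^2T+T\epsilon^2+nq\Big)\le C\,\mathsf B\log^2T.$$

The last step uses $dS^2T/\mathsf B\le n\le2dS^2T/\mathsf B$ and $T\epsilon^2=dS^2w/\epsilon\le\mathsf B$.

In odd rounds, $\nabla F_{2i+1}(X_i)=G_i+(\nabla a_{2i+1}+\omega_{2i+1})(X_i)$. Since $\|\nabla a_t\|\le2$, these rounds add at most $3\sum_i\mathbb E\|G_i\|^2+C(w\log T+q)$, by (7). Both $w$ and $q$ are at most $\mathsf B$ when $\mathsf B\le T$. A final unpaired round adds at most 1. ∎

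## F Proof of Theorem 5.2

The upper bound follows from Theorems 3.2 and 5.1. Write $\mathsf B=\mathsf B_1+\mathsf B_2$ for the two terms of $\mathsf B$. We first prove

$$R_T^*(w,v,0)\ge c\min\{T,\mathsf A,\mathsf B_1\}, \tag{10}$$

using a hypercube argument of the kind in Shamir (2013).

**The environment.** For a small universal $\kappa$, set

$$\epsilon^2=\kappa\min\Big\{1,\Big(\frac{\sqrt d\,v^2w}T\Big)^{1/2},\Big(\frac{dv^2w}T\Big)^{2/3}\Big\},\qquad h=10\epsilon+30\epsilon^2\sqrt d,\qquad m=\min\Big\{T,\Big\lfloor\frac{dv^2}{1024\epsilon^2}\Big\rfloor\Big\}.$$

Then $\epsilon\le1/30$ and $m\ge4d$. Draw independent uniform vectors $\theta_k\in\{\pm\epsilon/\sqrt d\}^d$, and include all of them in $\mathcal F_0$. For $t=km+j$ with $0\le j<m$, let

$$f_t(y)=b(y)+\lambda_j\operatorname{clip}_{[-h,h]}\langle\theta_k,\varphi(y)\rangle+\frac v2\sum_{i=1}^t\gamma_i,\qquad\lambda_j=\min\Big\{1,\frac{4j}m,\frac{4(m-j)}m\Big\}.$$

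The $\gamma_i$ are independent standard Gaussians, and $\gamma_t$ enters the filtration at time $t$.

These functions are 1-Lipschitz and have $\omega_t=0$. The middle term changes by at most $4h/m\le1/2$ per round, so part 2 of Assumption 2.2 holds. The expected gap is at most $h$. Part 1 holds because

$$h+\sum_t\|a_t\|_\infty\le\frac{5hT}m\le C\Big(h+\frac{T\epsilon^3}{dv^2}+\frac{T\epsilon^4}{\sqrt d\,v^2}\Big)\le C\sqrt\kappa\,w.$$

**Small gradients reveal signs.** Fix a round with $\lambda_j=1$ and write $\theta=\theta_k$. Estimate the signs of $\theta$ by those of $-\nabla\bar b(x_t)$, and let $\beta$ be the fraction of errors. Then $\|\theta+\nabla\bar b(x_t)\|^2\ge\beta\epsilon^2$.

The clipped term is $2\epsilon$-Lipschitz. If $\|x_t\|\ge30\epsilon\sqrt d$, Lemma C.2 gives $\|\nabla F_t(x_t)\|\ge\epsilon$. Otherwise, the gradient of the clipped term at $x_t+u$ equals $\theta$ unless $\|x_t+u\|>4\sqrt d$ or $|\langle\theta,u\rangle|\ge10\epsilon$. These events have total probability at most $1/27+1/100<1/20$. Hence

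$$\|\nabla F_t(x_t)-\nabla\bar b(x_t)-\theta\|\le3\epsilon/20.$$

In both cases,

$$\|\nabla F_t(x_t)\|^2\ge\epsilon^2(\beta/2-1/40). \tag{11}$$

**The signs remain uncertain.** Condition on the learner's randomness, the earlier vectors $\theta_{k'}$, and the offsets up to time $km$. Successive differences of the observations in the block carry independent Gaussian noise of variance $v^2/4$. Flipping coordinate $l$ of $\theta$ changes the conditional mean of the difference at round $i$ by at most

$$\frac{2\epsilon}{\sqrt d}\big(|\varphi_l(y_i)|+|\varphi_l(y_{i-1})|\big).$$

The squares of these bounds sum over $l$ to at most $256\epsilon^2$. Let $P_\theta$ be the law of the observations, and let $\theta^{(l)}$ be the flipped vector. The chain rule gives

$$\sum_l\mathrm{KL}(P_\theta\,\|\,P_{\theta^{(l)}})\le512m\epsilon^2/v^2\le d/2.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Assouad's argument then gives $\mathbb E\beta\ge1/4$. By (11), each round with $\lambda_j=1$ costs at least $\epsilon^2/10$ in expectation. There are at least $T/8$ such rounds, and $v\ge S/\sqrt2$. This proves (10).

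**General $q$.** The minimax regret is nondecreasing in $q$, so (10) suffices if $\mathsf B_1\ge\min\{T,\mathsf B_2\}$. Otherwise, $\mathsf B_1<T$ gives $dS^2\le dS^2w\le\mathsf B_1$. Then $\mathsf B_1<\mathsf B_2$ gives $q\ge dS^2/T$. Theorem 4.1 therefore applies with $Q=\min\{w/\sqrt d,q\}$, and yields

$$R_T^*(w,v,q)\ge c\min\{T,\mathsf A,\mathsf B_2\}\ge\frac c2\min\{T,\mathsf A,\mathsf B\}.\qquad\blacksquare$$
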